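# Can Economic Forecasts Do Without Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Not always. We study a Gaussian factor model with $n$ observations, $p_0$ informative predictors and $m$ pure noise predictors. The factor strength $\psi$ diverges and is $O(\min\{n,p_0\})$. The idiosyncratic series share an unknown, possibly nonstationary correlation matrix within a fixed, arbitrarily small distance of the identity. For a forecaster who knows which predictors are noise, we find the minimax rate of the excess forecast risk for every $m$. Although the noise is independent of all other variables, there are regimes in which no method attains the oracle risk uniformly without it. When the outcome error has the same correlation matrix and $p=p_0+m\ge2n$, ridgeless regression is rate-optimal among forecasts that are invariant to rotations of the predictors. If also $n\ll p\ll n\psi^{2/3}$, it is asymptotically minimax among all forecasts, including the constant.

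## 1 Introduction

Liao, Ma, Neuhierl and Shi (2024), henceforth LMNS, advise economists to keep noise among their predictors. In their model a few latent factors of strength $\psi$ drive the outcome and $p_0$ of the $p$ predictors. With $n$ observations and independent idiosyncratic errors, they show that pseudoinverse least squares (pseudo-OLS) comes within

$$O_P\Big(\frac np+\frac{p}{n\psi}+\frac1n\Big)\tag{1.1}$$

of the risk of an oracle who sees the factors. The oracle risk is therefore attained when $n\ll p\ll n\psi$. They also argue that OLS and Ridge on the informative predictors alone miss it when $p_0/n\to c\in(0,1)$.[^1]

[^1]: We do not use this claim. The corresponding proposition in the revised version of their paper concerns ridgeless regression only.

How far can these results be taken? The strongest version would say that *every* forecast fails once the noise is removed. This is impossible when the law of the noise is known, because the forecaster could simulate what she discarded. We show that it becomes true when the idiosyncratic errors share an unknown correlation across observations, however small its fixed bound. The noise stays independent of the outcome and of the informative predictors. Its value is that it reveals this correlation.

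We work with Gaussian data, a fixed number of factors and $\psi=O(\min\{n,p_0\})$. Risks are worst-case risks over a class that includes nonstationary correlations. In this setting the paper makes three contributions.

First, we determine what $m=p-p_0$ noise variables are worth to a forecaster who can identify them (Theorem 1). The minimax excess risk has the order

$$\min\Big\{1,\ \frac1\psi+\frac{p_0}{n\psi^2}+\frac{p_0^2}{n\psi^2(n+m)}+\omega\,\frac{n}{p_0+m}\Big\},$$

where $\omega\in[0,1]$ is the known share of the correlation carried by the outcome error.

Second, we show that perfect variable selection can defeat every method (Corollary 1). If $\omega>0$ and $p_0=O(n)$, the oracle risk is attainable if and only if $m\gg n$. If $\omega=0$ and $n\psi\ll p_0\ll n\psi^2$, then without noise no forecast improves on the zero forecast in the worst case, while enough noise restores the oracle risk.

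Third, we find the limit of (1.1) when $\omega=1$ (Theorem 2). The term $p/(n\psi)$ can be squared, and no rotation-invariant forecast does better. The term $n/p$ cannot be improved by any forecast. So $n\ll p\ll n\psi$ is exactly the range in which rotation-invariant forecasts can attain the oracle risk, and none of them converges faster than $\psi^{-2/3}$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. We write $a\ll b$ for $a=o(b)$, and $a\asymp b$ when $a=O(b)$ and $b=O(a)$. The positive constants $c,C$ may change from line to line and depend only on the fixed quantities in Assumptions 1 and 2.

## 2 The Forecast Model

### 2.1 The data and the oracle

Observations $t=1,\dots,n$ form the training sample, and $t=N:=n+1$ is the new observation. As in LMNS,

$$y_t=\rho'f_t+\epsilon_t,\qquad x_t=\Lambda f_t+u_t,\qquad \Lambda=\begin{pmatrix}\Lambda_I\\0\end{pmatrix},\tag{2.1}$$

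where $\Lambda_I$ is $p_0\times K$ and the last $m\ge0$ predictors are noise.

**Assumption 1.** *The factors $f_t$ are i.i.d. $\mathcal N(0,I_K)$. The series $(u_{i,1},\dots,u_{i,N})'$ are i.i.d. $\mathcal N(0,\Gamma)$ over $i\le p$. The outcome errors satisfy*

$$(\epsilon_1,\dots,\epsilon_N)'\sim\mathcal N(0,\sigma^2\Gamma^{(\omega)}),\qquad\Gamma^{(\omega)}=\omega\Gamma+(1-\omega)I_N .$$

*These three families are independent. The quantities $K\ge1$, $\sigma>0$ and $\omega\in[0,1]$ are fixed and known.*

**Assumption 2.** *For fixed $\kappa>1$ and $\delta\in(0,1)$, the unknown $(\Lambda_I,\rho,\Gamma)$ ranges over the set $\Theta$ defined by*

$$\psi I_K\preceq\Lambda_I'\Lambda_I\preceq\kappa\psi I_K,\qquad\|\rho\|\le1,\qquad\Gamma\text{ a correlation matrix with }\|\Gamma-I_N\|\le\delta .$$

*As $n\to\infty$, the known bound $\psi$ satisfies $\psi\to\infty$ and $\psi=O(\min\{n,p_0\})$.*

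Each pair $(x_t,y_t)$ has the same law as under $\Gamma=I_N$, so only the dependence across $t$ is new. At every parameter value the noise variables are jointly independent of all outcomes and all informative predictors. An unstructured $\Gamma$ is natural in cross-sectional forecasts, such as the cross-country application of LMNS, where the units have no ordering.

Matrices with a bar have $N$ rows, and removing the bar keeps the first $n$. Thus $\bar X=(\bar X_I,\bar Z)$ holds the informative predictors and the noise, and $\bar F$ holds the factors. The vectors $Y$ and $\epsilon$ hold the $n$ training outcomes and errors. Write

$$\Gamma^{(\omega)}=\begin{pmatrix}\Gamma_0&\gamma\\\gamma'&1\end{pmatrix},\qquad a=\Gamma_0^{-1}\gamma,\qquad s^2=1-\gamma'a .$$

An oracle who knows the factors and the parameters forecasts

$$y^\circ=\rho'f_N+a'\epsilon .$$

Her mean squared error (MSE) is $\sigma^2s^2\le\operatorname{Var}(\epsilon_N)$. If $\omega=0$ or $\Gamma=I_N$, she is exactly the oracle of LMNS. Otherwise she is at least as accurate. She never uses the noise.

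### 2.2 The forecasts

A *forecast* $\widehat y$ is any measurable function of $(\bar X,Y)$ and of independent random numbers. It may use the identities of the noise variables, and it may generate artificial noise. Since $y_N-y^\circ$ is centered and independent of $(\widehat y,y^\circ)$, the excess risk is

$$R(\widehat y):=\mathbb E(\widehat y-y_N)^2-\mathbb E(y^\circ-y_N)^2=\mathbb E(\widehat y-y^\circ)^2 .$$

The minimax excess risk with $m$ noise variables is

$$R^*(m)=\inf_{\widehat y}\sup_\Theta R(\widehat y).$$

In particular, $R^*(0)$ is the best performance available after perfect variable selection.

We call a forecast *selection-free* if its law given the data is unchanged when $\bar X$ is replaced by $\bar XO$, for every orthogonal $p\times p$ matrix $O$. Ridge, principal components and partial least squares on the full panel are selection-free, also under cross-validation or with generated noise appended. So is pseudo-OLS. For $p\ge n$ it equals

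$$\widehat y_{\rm ols}=x_N'X^+Y=\widehat a'Y,\qquad\widehat a=(XX')^{-1}Xx_N .\tag{2.2}$$

### 2.3 Relation with the literature

The usual account of why noise helps is that it imitates a Ridge penalty (Kobak et al., 2020; Richards et al., 2021). For independent observations, Bunea et al. (2022) analyze pseudo-OLS in factor models, and a squared bias bound of the type in Theorem 2 appears in Tsigler and Bartlett (2023). Muthukumar et al. (2020) prove a lower bound of order $n/p$ for interpolating estimators. Atanasov et al. (2024) compute the risk of Ridge with correlated samples, and Carriero et al. (2026) augment macroeconomic panels with synthetic predictors. These results concern particular estimators, whereas Theorem 1 concerns all of them.

Several of our ingredients are known. Identity (2.2) is the equivalence of horizontal and vertical regression in Shen et al. (2023). The ratio $n/p$ is the classical cost of estimating $n$ coefficients from $p$ observations (see Mourtada, 2022). The terms $1/\psi+p_0/(n\psi^2)$ give the minimax rate for the factor space under independent errors (Cai and Zhang, 2018), and $(p_0/n\psi)^2$ appears in the upper bounds of Bai and Ng (2023) for principal components.

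Noise-only samples are used for signal detection by Nadakuditi and Silverstein (2010). Subtracting their covariance is the idea of contrastive principal components (Abid et al., 2018), which our Algorithm 1 borrows. In genetics, Habier et al. (2007) observed that markers unrelated to a trait can aid prediction by revealing kinship. To our knowledge, the minimax value of noise for forecasting, and the optimality of pseudo-OLS that comes with it, have not been established before.

## 3 Using Only Informative Predictors Is Not Enough

### 3.1 Main results

Define

$$r=r_1+r_2+r_3,\qquad r_1=\frac1\psi,\quad r_2=\frac{p_0}{n\psi^2},\quad r_3=\frac{p_0^2}{n\psi^2(n+m)} .$$

**Theorem 1.** *Under Assumptions 1 and 2, for every sequence $m\ge0$,*

$$R^*(m)\asymp\min\Big\{1,\ r+\omega\frac np\Big\}.$$

*If $\omega=0$ and $r\to\infty$, then $R^*(m)\to1$, which is the worst-case risk of the zero forecast.*

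Two consequences follow by substitution.

**Corollary 1** (Noise is indispensable). *Suppose Assumptions 1 and 2 hold.*

*(i) Let $\omega>0$ and $p_0=O(n)$. Then $\liminf R^*(0)>0$, and $R^*(m)\to0$ if and only if $m\gg n$.*

*(ii) Let $\omega=0$ and $n\psi\ll p_0\ll n\psi^2$. Then $R^*(0)\to1$, and $R^*(m)\to0$ if and only if $m\gg p_0^2/(n\psi^2)$.*

Part (i) covers the dimensions in Theorem 3 of LMNS, but it applies to every forecast. Part (ii) keeps their white outcome error and their benchmark $\operatorname{Var}(\epsilon_N)$. For example, take $\psi=n^{1/2}$ and $p_0\asymp n^{7/4}$. The informative predictors alone are then worthless in the worst case. Adding an equal number of noise variables brings the excess risk down to order $n^{-1/4}$.

Generated noise is already allowed in $R^*(0)$. It therefore cannot replace noise that was collected with the data.

### 3.2 A forecast that attains the bound

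When $r+\omega n/p$ is below a small constant, the following forecast attains the rate. Otherwise the zero forecast does.

**Algorithm 1.** *Noise-corrected forecast*

**Step 0.** If $0<\omega<1$, replace $\bar X$ by $\sqrt\omega\,\bar X+\sqrt{1-\omega}\,\bar W$, where $\bar W$ has generated i.i.d. $\mathcal N(0,1)$ entries. Replace $\psi$ by $\omega\psi$, and continue as if $\omega=1$.

**Step 1 (learn from the noise).** Let $\widehat\Gamma=\bar Z\bar Z'/m$ if $m\ge n$, and $\widehat\Gamma=I_N$ otherwise. Form

$$\bar X_I\bar X_I'-p_0\widehat\Gamma=\begin{pmatrix}\widehat C&\widehat c\\\widehat c\,'&*\end{pmatrix}.$$

**Step 2 (extract the factors).** Let the diagonal matrix $L$ hold the $K$ largest eigenvalues of $\widehat C$, and let $V$ hold orthonormal eigenvectors for them. If one of these eigenvalues is below $\ell:=n\psi/4$, forecast zero and stop. Otherwise set $\alpha=VL^{-1}V'\widehat c$.

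**Step 3 (forecast).** If $\omega=0$, return $\alpha'Y$. If $\omega=1$, return $\alpha'Y+\widehat a'(I_n-VV')Y$, with $\widehat a$ from (2.2).

### 3.3 Discussion

Noise helps through two channels. The first is visible in (2.2). The vector $\widehat a$ comes from regressing the new observation on the $n$ old ones, with each *predictor* serving as a data point. When $\omega=1$, each noise variable is a draw from a regression whose coefficient is the oracle's $a$. Learning these $n$ coefficients costs $n/p$, so the second descent of the risk reflects a growing sample.

The second channel works even when $a=0$. Take one factor with training values $f\in\mathbb R^n$, and loadings with mean square $v$. Across informative predictors, the covariance of the old values with the new one is $g+vff_N$, where $g$ holds the first $n$ entries of the last column of $\Gamma$. A change in $f_N$ can be offset by a change in $g$. The noise variables measure $g$ alone and so separate the two. This produces $r_3$.

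## 4 When Overfitting Is Optimal

### 4.1 Main results

Algorithm 1 uses $K$, $\psi$ and the identities of the noise variables. Pseudo-OLS uses none of them.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $\omega=1$, and let $n$ be sufficiently large.*

*(i) If $p\ge2n$, then*

$$\sup_\Theta R(\widehat y_{\rm ols})\le\frac{\sigma^2n}{p-n-K-1}+C\min\Big\{1,\Big(\frac p{n\psi}\Big)^2\Big\}+\frac C\psi .$$

*(ii) For every $p$, every selection-free forecast satisfies*

$$\sup_\Theta R(\widehat y)\ge c\min\Big\{1,\ \frac np+\Big(\frac p{n\psi}\Big)^2\Big\}.$$

*(iii) If $n\ll p\ll n\psi^{2/3}$, then*

$$\sup_\Theta R(\widehat y_{\rm ols})=(1+o(1))\,R^*(m)=(1+o(1))\,\frac{\sigma^2n}p .$$

Because $n/p+(p/n\psi)^2\ge\psi^{-2/3}\ge1/\psi$, the bounds in (i) and (ii) have the same order for all $p\ge2n$. In the range of (iii), even a forecaster who can identify the noise cannot improve the worst-case constant of pseudo-OLS.

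### 4.2 How much noise to keep?

**Corollary 2.** *Under the conditions of Theorem 2, some selection-free forecast has $\sup_\Theta R\to0$ if and only if $n\ll p\ll n\psi$. Every selection-free forecast has $\sup_\Theta R\ge c\psi^{-2/3}$. Pseudo-OLS attains this order when $p\asymp n\psi^{2/3}$.*

For strong factors, $\psi\asymp p_0=O(n)$, LMNS balance (1.1) at $p\asymp np_0^{1/2}$ and obtain the rate $p_0^{-1/2}$. At that value of $p$, Theorem 2(iii) shows that no forecast has a better worst-case rate in our model. Collecting more noise, up to $p\asymp np_0^{2/3}$, improves the rate to $p_0^{-2/3}$. Any further gain in rate requires a forecast that is not selection-free.

The table summarizes the case $\omega=1$ and $p_0=O(n)$. The last two rows assume $2n\le p\le n\psi$.

| Predictors | Forecasts allowed | Minimax rate |
|---|---|---|
| Informative only | all | $1$ |
| Informative and generated noise | all | $1$ |
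| Informative and collected noise | selection-free | $n/p+(p/n\psi)^2$ |
| Informative and collected noise | all, identities known | $n/p$ |

## 5 Conclusion

In a Gaussian factor model with unknown dependence across observations, variables that are independent of the outcome can be necessary for an optimal forecast. When the outcome error shares this dependence, the two dimension conditions of LMNS are sharp for selection-free forecasts, and their estimator is rate-optimal in that class for $p\ge2n$.

Our least favorable correlations are nonstationary, so the lower bounds do not apply to a forecaster who knows that the errors are stationary. We also leave open the minimax rate over all forecasts when the identities of the noise variables are unknown and $p\gg n\psi^{2/3}$.

## A Proofs

### A.1 Preliminaries

Write $\xi=O_*(t_n)$ if, for each fixed $k$ and all large $n$, $(\mathbb E\|\xi\|^k)^{1/k}\le C_kt_n$ uniformly over $\Theta$. By Hölder's inequality, such bounds multiply.

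**Gaussian matrices.** Let $W$ be a $d\times q$ standard Gaussian matrix. The singular value bounds of Davidson and Szarek (2001, Theorem II.13) give

$$\mathbb P\big(\|WW'-qI_d\|>2\sqrt q(\sqrt d+t)+(\sqrt d+t)^2\big)\le2e^{-t^2/2},\qquad t\ge0.\tag{A.1}$$

For $d\ge2$ and $q\ge d+4$, Halko et al. (2011, Propositions 10.1 and 10.4) give

$$\mathbb E\operatorname{tr}(WW')^{-1}=\frac d{q-d-1},\qquad\mathbb P\Big(\|W^+\|\ge\frac{e\sqrt q}{q-d+1}\,t\Big)\le t^{-(q-d)},\quad t\ge1.\tag{A.2}$$

**The van Trees inequality** (Gill and Levit, 1995). Let a parameter vector $\vartheta$ have a $C^1$ prior density that vanishes at the boundary of its support, and let the data have a regular likelihood. For a fixed direction $\xi$, let $\mathcal I_\xi$ be the Fisher information of the prior in that direction plus the expected Fisher information of the data in that direction. Then every estimator $T$ satisfies

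$$\mathbb E(T-\vartheta_j)^2\ge\xi_j^2/\mathcal I_\xi .\tag{A.3}$$

Our data will be independent normal variables, with smooth means and with smooth variances bounded away from zero. An observation with law $\mathcal N(\mu,\nu)$ contributes the information

$$(\partial_\xi\mu)^2/\nu+(\partial_\xi\nu)^2/(2\nu^2).\tag{A.4}$$

**Linear forecasts.** If the weights $w\in\mathbb R^n$ are a function of $\bar X$, then the independence of $\epsilon$ from $(\bar X,\bar F)$ gives

$$R(w'Y)=\mathbb E\{\rho'(F'w-f_N)\}^2+\sigma^2\,\mathbb E\,(w-a)'\Gamma_0(w-a).\tag{A.5}$$

Note that $(1-\delta)I\preceq\Gamma_0\preceq2I$ and $\|a\|\le\delta/(1-\delta)$.

### A.2 Proof of Theorem 1: the lower bound

We prove that for each fixed $\eta\in(0,\delta]$, with $c_\eta=(1+\eta^2)/(1-\eta^2)^2$,

$$R^*(m)\ge\frac1{(1+Cr^{-1/2})^2}+\frac{\sigma^2\omega^2n}{c_\eta p+\pi^2n/\eta^2}-o(1/\psi).\tag{A.6}$$

In this subsection $C$ may depend on $\eta$. The first term has order $\min\{1,r\}\ge1/\psi$, so it absorbs the remainder. It also tends to one when $r\to\infty$. Thus (A.6) contains both lower bounds of the theorem.

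#### A.2.1 The prior

Take $\rho=(1,0,\dots,0)'$ and

$$\Gamma=\begin{pmatrix}I_n&g\\g'&1\end{pmatrix}.$$

Let the coordinates of $g$ be i.i.d. with density $b^{-1}\cos^2(\pi x/2b)$ on $[-b,b]$, where $b=\eta/\sqrt n$. Then $\|\Gamma-I_N\|=\|g\|\le\eta$, and the prior information matrix of $g$ is $(\pi^2n/\eta^2)I_n$.

Independently, let $\Lambda_I$ have i.i.d. $\mathcal N(0,v)$ entries, where $v=\sqrt\kappa\,\psi/p_0=O(1)$. By (A.1), the parameter lies in $\Theta$ with probability at least $1-2e^{-cp_0}$.

To dispose of the exceptional event, clip any forecast $\widehat y$ to $[-p_0,p_0]$ and call the result $\widetilde y$. Then

$$(\widetilde y-y^\circ)^2\le(\widehat y-y^\circ)^2+4(y^\circ)^2\mathbf 1\{|y^\circ|>p_0\},\qquad(\widetilde y-y^\circ)^2\le2p_0^2+2(y^\circ)^2 .$$

Use the first bound on $\Theta$ and the second outside it. Given the parameter, $y^\circ$ is centered normal with variance at most $1+\sigma^2$. Hence $R^*(m)$ is at least the Bayes risk minus $Cp_0^2e^{-cp_0}=o(1/\psi)$.

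Revealing more data can only lower the Bayes risk. Reveal factors $2,\dots,K$ and their loadings, and subtract their contribution from $\bar X$. Reveal also the training values $f\in\mathbb R^n$ of the first factor, and denote its new value by $\phi$. Let $\mathcal D$ consist of $\bar X$ and everything revealed.

Now $\epsilon=Y-f$ is known, and $y^\circ=\phi+\omega g'\epsilon$. Moreover, $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $(\mathcal D,\phi,g)$. The Bayes risk is therefore at least

$$\mathcal B_\phi+\sigma^2\omega^2\mathcal B_g,\qquad\mathcal B_\phi=\mathbb E\operatorname{Var}(\phi\mid\mathcal D),\quad\mathcal B_g=\mathbb E\operatorname{tr}\operatorname{Var}(g\mid\mathcal D).$$

#### A.2.2 Bounding $\mathcal B_g$

For this bound only, reveal $\phi$ and $\Lambda_I$ as well, so that all idiosyncratic series are observed. Their training parts $u_i\sim\mathcal N(0,I_n)$ are independent of $g$, and

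$$u_{i,N}\mid u_i,g\sim\mathcal N(g'u_i,\nu_0),\qquad\nu_0=1-\|g\|^2\ge1-\eta^2 .$$

By (A.4), each series carries the information $1/\nu_0+2g_j^2/\nu_0^2\le c_\eta$ about $g_j$. Applying (A.3) to each coordinate gives

$$\mathcal B_g\ge\frac n{c_\eta p+\pi^2n/\eta^2}.$$

#### A.2.3 Bounding $\mathcal B_\phi$

Let $\mathbf x_i=\lambda_if+u_i\in\mathbb R^n$ be the training part of informative predictor $i$, and let $\mathbf z_j$ be that of noise variable $j$. Condition on $f$ and on all these vectors. They are independent of $(\phi,g)$.

Conditionally, the $\lambda_i$ are independent $\mathcal N(\tau f'\mathbf x_i,\tau)$ variables, where $\tau=v/(1+v\|f\|^2)$. Put $h=\phi-g'f$. Since

$$x_{i,N}=g'\mathbf x_i+\lambda_ih+(u_{i,N}-g'u_i),$$

the new observations are independent given $(\phi,g)$, with

$$x_{i,N}\sim\mathcal N\big(g'\mathbf x_i+\tau hf'\mathbf x_i,\ \nu_0+\tau h^2\big),\qquad z_{j,N}\sim\mathcal N(g'\mathbf z_j,\nu_0).\tag{A.7}$$

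We apply (A.3) conditionally to $\vartheta=(\phi,g)$ in two directions. Jensen's inequality then lets us average the information over the conditioning variables. Note that $\mathbb E(g'f)^2\le1$ and $\mathbb Eh^2\le2$.

*Direction $\xi=(1,0)$.* The prior contributes $1$, and the noise variables contribute nothing. For an informative predictor, $\partial_\xi\mu=\tau f'\mathbf x_i$ and $\partial_\xi\nu=2\tau h$. We have

$$\mathbb E(\tau f'\mathbf x_i)^2=\mathbb E\frac{v^2\|f\|^2}{1+v\|f\|^2}\le\min\{v,nv^2\},\qquad\mathbb E(\tau h)^2\le2v^2\le C\min\{v,nv^2\}.$$

Therefore

$$1/\mathcal B_\phi\le1+Cp_0\min\{v,nv^2\}\le1+\frac C{r_1+r_2}.\tag{A.8}$$

*Direction $\xi=(1,-vf)$.* Here $\tau\,\partial_\xi h=v$ and $\partial_\xi\nu_0=2vg'f$. For an informative predictor the mean in (A.7) does not move:

$$\partial_\xi\mu=-vf'\mathbf x_i+vf'\mathbf x_i=0,\qquad\partial_\xi\nu=2vg'f+2vh=2v\phi .$$

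For a noise variable, $\partial_\xi\mu=-vf'\mathbf z_j$ and $\partial_\xi\nu=2vg'f$. The prior contributes $1+\pi^2nv^2\|f\|^2/\eta^2$. Summing and taking expectations,

$$1/\mathcal B_\phi\le1+Cv^2(p_0+nm+n^2).$$

Now $v^2n(n+m)=\kappa/r_3$. Since $\psi=O(n)$, we also have $v^2p_0\le Cn\psi/p_0\le Cr_3^{-1/2}$. Hence

$$1/\mathcal B_\phi\le1+Cr_3^{-1/2}+Cr_3^{-1}.\tag{A.9}$$

One of $r_1+r_2$ and $r_3$ is at least $r/2$. So (A.8) and (A.9) give $\mathcal B_\phi\ge(1+Cr^{-1/2})^{-2}$, which proves (A.6). $\square$

### A.3 Proof of Theorem 2

**Part (i).** Rotate the factors so that $\Lambda'\Lambda=D^2$ with $D$ positive and diagonal. Write $\Lambda=QD$, where $Q'Q=I_K$. Since $\omega=1$,

$$x_N=X'a+\Lambda h+s\zeta,\qquad h=f_N-F'a=O_*(1),$$

where $\zeta\sim\mathcal N(0,I_p)$ is independent of the $\sigma$-field $\mathcal F$ generated by $\bar F$ and the training errors $U$. Put

$$G=\Gamma_0^{-1/2}F,\qquad\widetilde A=\Gamma_0^{-1/2}XQ=GD+W_1,\qquad M=\Gamma_0^{-1/2}XX'\Gamma_0^{-1/2}=\widetilde A\widetilde A'+S .$$

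Here $S=W_2W_2'$, and $W_1,W_2$ are standard Gaussian matrices of sizes $n\times K$ and $n\times(p-K)$, independent of each other and of $F$. By (2.2),

$$\Gamma_0^{1/2}(\widehat a-a)=d_1+d_2,\qquad d_1=M^{-1}\widetilde ADh,\qquad d_2\mid\mathcal F\sim\mathcal N(0,s^2M^{-1}).\tag{A.10}$$

As $p\ge2n$, (A.1) and (A.2) give $S=O_*(p)$ and $S^{-1}=O_*(1/p)$.

The columns of $\widetilde A$ are independent centered normal vectors with covariance at least $(\psi/2)I_n$. The squared distance of each column from the span of the others thus stochastically dominates $(\psi/2)\chi^2_{n-K+1}$. These squared distances are the reciprocals of the diagonal entries of $(\widetilde A'\widetilde A)^{-1}$. Hence $(\widetilde A'\widetilde A)^{-1}=O_*(1/n\psi)$, and $H:=\widetilde A'S^{-1}\widetilde A$ satisfies $H^{-1}=O_*(p/n\psi)$.

The Woodbury identity gives $M^{-1}\widetilde A=S^{-1}\widetilde A(I+H)^{-1}$. It follows that

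$$\|M^{-1}\widetilde A\|^2\le\|S^{-1}\|\,\|H^{-1}\|=O_*(1/n\psi),\qquad d_1=O_*(n^{-1/2}).\tag{A.11}$$

Since $s^2\le1$ and $M\succeq S$, the second term of (A.5) is

$$\sigma^2\big(\mathbb E\|d_1\|^2+s^2\,\mathbb E\operatorname{tr}M^{-1}\big)\le\frac Cn+\frac{\sigma^2n}{p-n-K-1}.$$

For the first term, $F'\widehat a-f_N=(G'd_1-h)+G'd_2$. Substituting $G=(\widetilde A-W_1)D^{-1}$ and using $W_1=O_*(\sqrt n)$,

$$G'd_1-h=-D^{-1}(I+H)^{-1}Dh-D^{-1}W_1'd_1=O_*\Big(\min\Big\{1,\frac p{n\psi}\Big\}+\psi^{-1/2}\Big).$$

The $K$-vector $G'd_2$ has conditional covariance $s^2G'M^{-1}G$. Because $\|M^{-1/2}\widetilde A\|\le1$,

$$\|M^{-1/2}G\|\le\psi^{-1/2}\big(1+\|S^{-1/2}\|\,\|W_1\|\big)=O_*(\psi^{-1/2}).$$

Adding these bounds and using $1/n=O(1/\psi)$ proves (i).

**Part (ii).** For orthogonal $O$ we have $\bar XO=\bar F(O'\Lambda)'+\bar UO$, and $\bar UO$ has the law of $\bar U$. A selection-free forecast therefore has the same risk at $\Lambda$ and at $O'\Lambda$. Every $p\times K$ matrix can be rotated so that only its first $K\le p_0$ rows are nonzero. So the worst-case risk over $\Theta$ equals the worst-case risk in the model where all $p$ predictors may load on the factors. Apply (A.6) with $(p_0,m)$ replaced by $(p,0)$, for which $r_3=(p/n\psi)^2$.

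**Part (iii).** In this range both $1/\psi$ and $(p/n\psi)^2$ are $o(n/p)$. Part (i) then gives

$$R^*(m)\le\sup_\Theta R(\widehat y_{\rm ols})\le(1+o(1))\,\sigma^2n/p .$$

By (A.6), $\liminf(p/n)R^*(m)\ge\sigma^2/c_\eta$. Let $\eta\to0$. $\square$

### A.4 Proof of Theorem 1: the upper bound

For $0<\omega<1$, Step 0 produces model (2.1) with loadings $\sqrt\omega\Lambda$, in which the predictors and the outcome share the correlation matrix $\Gamma^{(\omega)}$. The oracle is unchanged, and $r$ changes by a bounded factor. So it suffices to treat $\omega\in\{0,1\}$.

The zero forecast has risk at most $1+\sigma^2$, and its worst-case risk is $1$ when $\omega=0$. We may therefore assume that $r$ is below a small constant, and that $p\ge2n$ if $\omega=1$.

#### A.4.1 Separating the factors from the remainder

As before, write $\Lambda_I=Q_ID$ with $Q_I'Q_I=I_K$, and complete $Q_I$ to an orthogonal matrix $(Q_I,Q_\perp)$. Set

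$$\bar A=\bar X_IQ_I=\bar FD+\bar U_1,\qquad\bar U_2=\bar X_IQ_\perp,\qquad\bar E=\bar U_2\bar U_2'-p_0\widehat\Gamma=\begin{pmatrix}E&e\\e'&*\end{pmatrix}.$$

The columns of $\bar U_1$ and $\bar U_2$ are i.i.d. $\mathcal N(0,\Gamma)$, so $\bar E$ is independent of $\bar A$. Denote the last row of $\bar A$ by $x_A'$, where $x_A=Df_N+u_A$. Then

$$\widehat C=AA'+E,\qquad\widehat c=Ax_A+e,$$

with $A=O_*(\sqrt{n\psi})$, $x_A=O_*(\sqrt\psi)$, $U_1=O_*(\sqrt n)$ and $u_A=O_*(1)$.

Apply (A.1) to $\Gamma^{-1/2}\bar U_2$. If $m\ge n$, apply it also to $\Gamma^{-1/2}\bar Z$, and otherwise use $\|\widehat\Gamma-\Gamma\|\le\delta$. This yields

$$\|\bar E\|\le C\Big(\sqrt{np_0}+n+p_0\sqrt{\frac n{n+m}}\Big)\le Cn\psi\sqrt r$$

with probability at least $1-Ce^{-cn}$, and also $\bar E=O_*(n\psi\sqrt r)$. Define

$$\mathcal A=\{\|E\|\le\ell/2,\ A'A\succeq2\ell I_K\}\in\mathcal F .$$

Since $r$ is small, $\psi\to\infty$ and $\sigma_{\min}(A)\ge\sqrt\psi\,\sigma_{\min}(F)-\|U_1\|$, we have $\mathbb P(\mathcal A^c)\le Ce^{-cn}$.

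On $\mathcal A$, Weyl's inequality gives $L\succeq\ell I_K$, so the algorithm reaches Step 3. The square matrix $B=V'A$ satisfies

$$AB'+EV=VL,\qquad BB'=L-V'EV\succeq(\ell/2)I_K .\tag{A.12}$$

Until Section A.4.4, all random quantities are understood to be multiplied by the indicator of $\mathcal A$.

**Lemma 1.** *If $z\in\mathbb R^n$ is a function of $\bar E$ and $z=O_*(t_n)$, then $V'z=O_*(t_n/\sqrt n)$.*

*Proof.* Iterating $V=AB'L^{-1}+EVL^{-1}$ gives $V=\sum_{j\ge0}E^jAB'L^{-j-1}$. Hence

$$\|V'z\|\le\|A\|\sum_{j\ge0}\ell^{-j-1}\|A'E^jz\|\,\mathbf 1\{\|E\|\le\ell/2\}.$$

On the right side we may drop the indicator of $\mathcal A$. Given $\bar E$ with $\|E\|\le\ell/2$, the $K$ entries of $A'E^jz$ are centered normal with standard deviation at most $C\sqrt\psi\,(\ell/2)^j\|z\|$. By Minkowski's inequality the sum is $O_*(\sqrt\psi\,t_n/\ell)$. Multiplying by $\|A\|=O_*(\sqrt{n\psi})$ proves the claim. $\square$

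#### A.4.2 The case $\omega=0$

Lemma 1 gives $V'e=O_*(\psi\sqrt{nr})$, so

$$\alpha=VL^{-1}(Bx_A+V'e)=O_*(n^{-1/2}).\tag{A.13}$$

The matrix $B'L^{-1}B$ has the same eigenvalues as $L^{-1/2}BB'L^{-1/2}$. By (A.12) they lie within $\|E\|/\ell=O_*(\sqrt r)$ of one. Therefore

$$A'\alpha-x_A=(B'L^{-1}B-I_K)x_A+B'L^{-1}V'e=O_*(\sqrt{\psi r}).$$

Since $r\ge1/\psi$,

$$F'\alpha-f_N=D^{-1}\big(A'\alpha-x_A-U_1'\alpha+u_A\big)=O_*(\sqrt r).\tag{A.14}$$

Here $a=0$. By (A.5), the event $\mathcal A$ contributes at most $C(r+1/n)\le Cr$ to the risk.

#### A.4.3 The case $\omega=1$

Bounds (A.13) and (A.14) do not involve $\omega$ and still hold. With $P=VV'$, the weights are $w=\alpha+(I-P)\widehat a$. By Lemma 1, (A.10) and (A.11),

$$w-a=\alpha-Pa+(I-P)(\widehat a-a)=O_*\big(n^{-1/2}+\sqrt{n/p}\big).$$

It remains to control $F'(I-P)\widehat a=D^{-1}J'\widehat a$, where $J=(I-P)(A-U_1)$. From (A.12),

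$$(I-P)A=-(I-P)EV(B')^{-1},\qquad\|B^{-1}\|\le\sqrt{2/\ell}.$$

Hence $J=O_*(\sqrt{n\psi r})$. The matrix $J$ is $\mathcal F$-measurable and has $K$ columns, so (A.10) and (A.11) give

$$J'(\widehat a-a)=O_*\big(\sqrt{n\psi r}\,(n^{-1/2}+p^{-1/2})\big)=O_*(\sqrt{\psi r}).$$

For $J'a$, apply Lemma 1 with $z=Ea$ and with $z=a$:

$$a'(I-P)EV=(Ea)'V-(a'V)(V'EV)=O_*(\psi\sqrt{nr}).$$

Thus $a'(I-P)A=O_*(\sqrt{\psi r})$. Also $a'(I-P)U_1=a'U_1-(a'V)V'U_1=O_*(1)$, because $a$ is bounded and nonrandom.

Together these give $J'\widehat a=O_*(\sqrt{\psi r})$, and so $F'w-f_N=O_*(\sqrt r)$. By (A.5), the event $\mathcal A$ contributes at most $C(r+n/p)$.

#### A.4.4 The exceptional event

Without restriction to $\mathcal A$, the weights are either zero or satisfy $\|w\|\le\|\widehat c\|/\ell$, with $\|\widehat a\|$ added when $\omega=1$. So $w=O_*(1)$ and $F'w-f_N=O_*(\sqrt n)$. By the Cauchy–Schwarz inequality, $\mathcal A^c$ contributes at most $Cne^{-cn}=o(r)$ to (A.5). $\square$
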